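# The Minimax Rate of Noise Level Estimation for Multiband Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal on a graph with $n$ vertices is observed in white Gaussian noise of unknown variance $\sigma^2$. De Loynes, Navarro and Olivier estimate $\sigma^2$ from the energies of the data in the cells of a partition of the Laplacian spectrum. We determine how much better any method can do. Suppose that the Fourier support of the signal is covered by unknown bands containing $w_1,w_2,\dots$ eigenvalues, with $\sum_i\sqrt{w_i}\le W$ and $\sum_i w_i\le\eta n$ for a small fixed $\eta$. For large $n$ and every $1\le W\le \eta n$, the minimax relative error, in probability, has order
$$\frac1{\sqrt n}+\frac Wn\left(\sqrt{\log\Big(1+\frac{\log n}{D^4}\Big)}+\frac1D\right),\qquad D=\log\Big(e+\frac{W^2}n\Big).$$
One estimator, which uses the full graph Fourier transform, attains this rate for all $W$. At $W=\sqrt n$ the rate is $\sqrt{\log\log n/n}$, whereas the median of the energies over any fixed balanced partition has worst-case error of order at least $n^{-1/4}$. The lower bound uses signals supported on random Cantor sets.

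*Keywords:* Variance estimation; Minimax lower bounds; Multiscale statistics; Graph signal processing; Multiband signals

## 1 Introduction

Fourier analysis on a graph expands a function of the vertices in an eigenbasis of the Laplacian. Many signals of interest occupy only a few bands of the spectrum. When such a signal is observed in white Gaussian noise, the empty bands reveal the noise level $\sigma$, which thresholding methods need as an input.

De Loynes, Navarro and Olivier [3] turned this observation into an estimator. They cut the spectrum into $K$ cells, compute the average energy of the data in each, and take a median or a trimmed mean. Their concentration inequalities concern cells known to be empty. Their experiments show that the result depends on $K$, and they leave open the choice of a partition suited to the task. The difficulty is that narrow bands call for small cells and wide bands for large ones, while a signal may have both.

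Optimal rates are known when the support has no structure. For vectors with $s$ nonzero coordinates, Comminges, Collier, Ndaoud and Tsybakov [2] obtained the rate $n^{-1/2}+s/(n\log(e+s^2/n))$ for $s$ up to a small multiple of $n$. Kotekal and Gao [5] extended it to $s<n/2$. Carpentier, Delattre, Roquain and Verzelen [1] solved the related problem of estimating a Gaussian location under nonnegative sparse shifts, which approximates the case of large cells of one known size. We know of no earlier minimax rate for the noise variance when the signal occupies bands of different, unknown widths.

In this paper we charge $\sqrt w$ for a band of $w$ eigenvalues, and we find the minimax rate for every total charge $W$, provided that the bands cover at most a small fixed fraction of the spectrum. The parametric rate is attainable exactly when $W=O(\sqrt{n/\log\log n})$. Once $W\ge\sqrt n\,e^{\sqrt{\log n}}$, the rate is the same as for $W$-sparse vectors, although the support can be far larger. New rates appear between these two ranges. For comparison, at $W=\sqrt n$ the results of [2, 5] only place the rate between $n^{-1/2}$ and $1/\log n$.

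Several ideas are borrowed. The lower bound uses the duality between moment matching and polynomial approximation [7], applied here to the branching parameter of a random set. The second moment recursion behind both bounds resembles that of hierarchical pinning models with marginal disorder [4]. Our pilot estimator aggregates robustly along a tree, as the remedian does [10]. Its refinement uses the conductance recursion on trees [8], Gaussian sample splitting [9], and Chebyshev extrapolation of Laplace transforms in the spirit of [1]. Adaptation follows Lepski [6].

Section 2 gives the model and the main theorem. Section 3 describes the lower bound, and Section 4 the estimator. Section 5 concludes, and Section 6 contains the proofs.

## 2 Noise level estimation for multiband signals

We first define the class of signals and state its minimax rate. We then compare this rate with the estimators of [3].

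### 2.1 The model

Let $\mathcal L$ be the Laplacian of a weighted undirected graph with $n$ vertices. Fix an orthonormal eigenbasis $\chi_1,\dots,\chi_n$, ordered by eigenvalue. We observe $\widetilde f=f+\xi$ with $\xi\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Equivalently, we observe the independent variables
$$y_\ell=\langle\widetilde f,\chi_\ell\rangle\sim\mathcal N(\theta_\ell,\sigma^2),\qquad \theta_\ell=\langle f,\chi_\ell\rangle .$$
A *band of width $w$* is a set of $w$ consecutive indices. When the spectrum is simple, bands correspond exactly to intervals of frequencies.

Fix $\eta>0$. For $1\le W\le\eta n$, let $\mathcal F(W)$ be the set of signals for which the support of $\theta$ is covered by bands whose widths satisfy
$$\sum_i\sqrt{w_i}\le W,\qquad\sum_iw_i\le\eta n .$$
The amplitudes are arbitrary. The square root is natural because the noise energy in a band of width $w$ fluctuates on the scale $\sigma^2\sqrt w$.

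### 2.2 The minimax rate

Throughout the paper,
$$L=\log n,\quad D=\log\Big(e+\frac{W^2}n\Big),\quad\psi=\sqrt{\log\Big(1+\frac L{D^4}\Big)}+\frac1D,\quad r(W)=\frac1{\sqrt n}+\frac{\psi W}n .$$

**Theorem 1.** *There is an absolute constant $\eta_0>0$ such that the following holds for each fixed $\eta\in(0,\eta_0]$ and every graph.*

1. *There are $c,n_0>0$, depending only on $\eta$, such that for $n\ge n_0$, $1\le W\le\eta n$ and every estimator $\widehat\sigma^2$,*
$$\sup_{\sigma>0,\ f\in\mathcal F(W)}\mathbb P\big(|\widehat\sigma^2/\sigma^2-1|\ge c\,r(W)\big)\ge c .$$
2. *For each $\gamma\in(0,1)$ there are $C,n_0$, depending only on $\eta$ and $\gamma$, such that for $n\ge n_0$ one estimator $\widehat\sigma^2$ satisfies, for all $1\le W\le\eta n$,*
$$\sup_{\sigma>0,\ f\in\mathcal F(W)}\mathbb P\big(|\widehat\sigma^2/\sigma^2-1|>C\,r(W)\big)\le\gamma .$$

Estimators may be randomized. This makes no difference, since taking the conditional median given the data at most doubles the probability of error.

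The formula contains the following regimes, where $a<1/4$ is any fixed positive exponent.

| Range | Order of $r(W)$ |
|---|---|
| $W\le\sqrt{n/\log\log n}$ | $n^{-1/2}$ |
| $W\ge\sqrt{n/\log\log n}$ and $D\le L^{a}$ | $W\sqrt{\log\log n}/n$ |
| $L^{1/4}\le D\le L^{1/2}$ | $W\sqrt{\log n}/(nD^2)$ |
| $D\ge L^{1/2}$ | $W/(nD)$ |

From now on $\eta$ is at most a small absolute constant. Also, $n$ exceeds a threshold that depends only on $\eta$ and on the confidence parameter $\zeta$ introduced in Section 4.

### 2.3 Estimators based on one partition

The estimators of [3] are built from the averages $c_1,\dots,c_K$ of $y_\ell^2$ over $K$ consecutive cells. That paper recommends cells with equally many eigenvalues. We call such a partition *balanced*.

**Proposition 2.** *Let $\sqrt n\le W\le\eta n$. Fix any balanced partition, and let $\widehat\sigma^2$ be the median of the $c_k$ or their symmetrically trimmed mean at any fixed trimming level. For some $f\in\mathcal F(W)$, the relative error is at least $c\sqrt{W/n}$ with probability at least $1/3$, where $c>0$ depends only on $\eta$.*

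Thus the best fixed $K$ gives no better than the square root of the optimal rate, up to logarithmic factors.

## 3 A lower bound from random Cantor sets

This section states a second moment bound on trees, which is also used in Section 4, and then constructs the priors.

### 3.1 A second moment bound

Let $\Lambda_a$ be the density of $\mathcal N(0,1+a)$ with respect to $\mathcal N(0,1)$. For $z\sim\mathcal N(0,1)$ and $|a|,|a'|<1$,
$$\mathbb E\,\Lambda_a(\vartheta+z)=e^{a\vartheta^2/2},\qquad \mathbb E\,\Lambda_a(z)\Lambda_{a'}(z)=(1-aa')^{-1/2}.\tag{1}$$

Consider a complete $4$-ary tree in which some nodes are *marked* and some leaves are *active*. Write $u\prec v$ when $u$ is a child of $v$. Fix $\alpha,\rho>0$ and an integer $m_0\ge2\rho^2$. Define power series $H_v,\overline H_v$ in two variables $t,t'$ as follows.

- At an active leaf, $H_v=(1-\rho^2tt'/m_0)^{-m_0/2}$. At other leaves, $H_v=1$.
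- If $v$ is unmarked, $\overline H_v=H_v$. If $v$ is marked, $\overline H_v$ is obtained from $H_v$ by applying, in each variable, the linear map that fixes $1$ and $t$ and sends $t^k$ to $(1+\alpha)t^k+\alpha t$ for $k\ge2$.
- At an inner node, $H_v(t,t')=\prod_{u\prec v}\overline H_u(t/2,t'/2)$.

**Lemma 3.** *Suppose that each path from an active leaf to the root contains at most $Q$ marked nodes, that $\alpha\le1/10$, and that $35(\alpha+Q\alpha^2)\rho^2e^{3\rho^2}\le1$. Then $\overline H_v(t,t)\le e^{3\rho^2t^2}$ for all nodes $v$ and all $t\in[0,1]$.*

The point is that the marks accumulate through $Q\alpha^2$, which is much smaller than $Q\alpha$.

### 3.2 The priors

Take a tree with $q$ levels whose leaves are consecutive bands of width $m_0$, and identify each node with the union of its leaves. For $\alpha,t\in[0,1]$, define laws $\Pi_v(t)$ and $\overline\Pi_v(t)$ for $(\theta_\ell)_{\ell\in v}$. At a leaf, $\Pi_v(t)$ makes the coordinates independent with law $\mathcal N(0,t\rho/\sqrt{m_0})$. At an inner node, $\Pi_v(t)=\bigotimes_{u\prec v}\overline\Pi_u(t/2)$. At every node,
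$$\overline\Pi_v(t)=(1-\alpha)\Pi_v(t)+\alpha t\,\Pi_v(1)+\alpha(1-t)\Pi_v(0),\tag{2}$$
where $\Pi_v(0)$ is the point mass at zero.

Both laws have mean energy $t\rho\sqrt{|v|}$. With probability $\alpha$, step (2) either empties the node or raises it to full intensity, so the support is a random Cantor set. A fraction $(1-\alpha)^q$ of the energy is never concentrated in this way, and it plays the role of additional noise. Drawing $\alpha$ from two laws with many equal moments changes this fraction while barely changing the law of the data.

**Proposition 4.** *There are absolute constants $c_1,c_2>0$ such that, if $D\le c_1\sqrt L$, every estimator satisfies*
$$\sup_{\sigma>0,\ f\in\mathcal F(W)}\mathbb P\Big(|\widehat\sigma^2/\sigma^2-1|\ge c_2\frac Wn\sqrt{\log(1+L/D^4)}\Big)\ge\frac13 .$$

## 4 A multiscale estimator

In this section $W$ is given and $f\in\mathcal F(W)$. A pilot estimator is optimal when $D\le L^{1/8}$, and a second step handles larger $D$.

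Let $\sqrt m=2^J$ be the largest power of two not exceeding $\eta\min(n/W,\sqrt n)$. Split the first $Bm$ indices into $B=\lfloor n/m\rfloor$ bands of width $m$, called *roots*, and discard the rest. Dividing repeatedly into four gives $B$ trees whose leaves are single indices. A node of width $4^j$ has level $j$. Put
$$\overline W=12W+\frac{\min(\eta n,W^2)}{\sqrt m},\qquad T_0=2+\sqrt{8\log(100(J+1))}.$$

### 4.1 A pilot estimator

Given signs $e_\ell\in\{-1,1\}$, set $S_\ell=U_\ell=e_\ell$ at the leaves. At inner nodes set
$$S_v=\sum_{u\prec v}U_u,\qquad U_v=\min\big(S_v,T_0\sqrt{|v|}\big)+b_v,$$
where the constant $b_v$ makes $U_v$ centered when the signs are independent and fair. Let $U$ be the sum of $U_v$ over the roots. A leaf is *clear* if $S_v\le T_0\sqrt{|v|}-2$ for all its strict ancestors $v$.

Let $\kappa\approx0.6745$ be the median of $|z|$ for $z\sim\mathcal N(0,1)$. Let $U(\tau)$ be the value of $U$ when $e_\ell=1$ exactly for $|y_\ell|>\kappa\sqrt\tau$. For a fixed $\zeta\ge1$, define
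$$h=3T_0\overline W+\zeta\sqrt n,\qquad\widetilde\tau=\inf\{\tau>0:U(\tau)\le h\},\qquad\Delta_1=20h/n .$$

**Proposition 5.** *With probability at least $1-2\exp(-\zeta^2/2-T_0^2W^2/(2n))$, we have $\widetilde\tau\le\sigma^2\le(1+\Delta_1)\widetilde\tau$. Moreover $\Delta_1=O(n^{-1/2}+W\sqrt{\log L}/n)$, with a constant depending only on $\eta$ and $\zeta$.*

### 4.2 Testing a candidate variance by effective conductance

Assume for the rest of this section that $D>L^{1/8}$. With $A$ a large absolute constant, put
$$T=A\psi,\qquad Q=\min(L,D^4),\qquad N=\lfloor D/32\rfloor,\qquad\varepsilon_0=\frac1{TN^2}.$$
Since $\psi\ge\max(0.8\sqrt Q/D^2,1/D)$, the choice of $A$ ensures that
$$\varepsilon_0\le\frac1{300\sqrt Q},\qquad\frac1{12\varepsilon_0}\ge8N.\tag{3}$$

Given a candidate $\tau$, draw an independent standard Gaussian vector $g$ and form $y^\pm=(y\pm\sqrt\tau g)/\sqrt{2\tau}$. We only need to analyze the case $\Delta:=\sigma^2/\tau-1\ge0$. The excess noise can then be counted as signal: $y^+$ and $y^-$ are independent with law $\mathcal N(\vartheta,\mathrm{Id})$ conditionally on
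$$\vartheta=\theta/\sqrt{2\tau}+\sqrt{\Delta/2}\,z',\qquad z'\sim\mathcal N(0,\mathrm{Id}).$$

Compute the sums $S_v$ from the signs with $e_\ell=1$ exactly for $|y^+_\ell|>\kappa$. If $L\le D^4$, mark every node. Otherwise mark the roots and the nodes with $S_v>T\sqrt{|v|}$; in this case $T\ge1$. Declare a leaf $\ell$ active if $e_\ell=-1$, it is clear, and it lies in at most $Q$ marked nodes.

Put $\mu_\ell=\vartheta_\ell^2/4$. For $\varepsilon>0$ define
$$s_\ell=\mu_\ell\mathbf 1\{\ell\text{ active}\},\qquad s_v=\frac12\sum_{u\prec v}x_u,\qquad x_v=\begin{cases}s_v/(1+\varepsilon s_v)&\text{if $v$ is marked,}\\ s_v&\text{otherwise.}\end{cases}\tag{4}$$
These are the parallel and series rules for the conductance $\sqrt{|v|}\,x_v$. Let $X(\varepsilon)$ be the average of $x_v$ over the roots. A band conducts little whatever its amplitude, while excess noise conducts through the whole tree.

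**Lemma 6.** *Let $0\le\Delta\le2\Delta_1$. If $\Delta\sqrt m\le T/100$, then $\mathbb EX(1/T)\le T/200$. If $\Delta\sqrt m\ge200T$, then $\mathbb EX(1/T)\ge T/24$.*

The quantity $X$ is not observed, but we can estimate it for small $\varepsilon$. Let $Z_t$ be the sum of a Poisson$(t/\varepsilon)$ number of independent exponential variables of mean $\varepsilon$. Then
$$\mathbb Ee^{-sZ_t}=e^{-ts/(1+\varepsilon s)}\quad(s>-1/\varepsilon),\qquad\mathbb EZ_t=t,\qquad\operatorname{Var}Z_t=2\varepsilon t.\tag{5}$$
Set $\Phi_\ell(t)=\Lambda_{-t/2}(y^-_\ell)$ at active leaves and $\Phi_\ell(t)=1$ at other leaves. At inner nodes set $\Phi_v(t)=\prod_{u\prec v}\overline\Phi_u(t/2)$. Here $\overline\Phi_v(t)=\mathbb E_Z\Phi_v(Z_t\wedge1)$ if $v$ is marked, and $\overline\Phi_v=\Phi_v$ otherwise. For a given $t\in(0,1/2]$, let $\widehat X(\varepsilon)$ be the average of $(1-\overline\Phi_v(t))/t$ over the roots.

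**Lemma 7.** *Let $\varepsilon\le1/(300\sqrt Q)$. Conditionally on $(\vartheta,y^+)$, the statistic $\widehat X(\varepsilon)$ estimates $X(\varepsilon)$ with absolute bias at most $Qe^{-1/(12\varepsilon)}/\varepsilon+t/\varepsilon^2$ and variance at most $2/(Bt^2)$.*

It remains to pass from $\varepsilon\le\varepsilon_0$ to $1/T=N^2\varepsilon_0$.

**Lemma 8.** *Let $N\ge2$ and $\varepsilon_i=\varepsilon_0(1-i/(4N))$ for $1\le i\le2N$. There are numbers $d_i$, depending only on $N$, such that $\sum_i|d_i|\le e^{7N}$ and*
$$\tfrac12X(N^2\varepsilon_0)\le\sum_id_iX(\varepsilon_i)\le\tfrac32X(N^2\varepsilon_0).$$

### 4.3 The refined estimator

**Algorithm 1.** The input is $y$ and $W$.

1. Compute $\widetilde\tau$. Let the grid consist of the integer powers of $1+\Delta_0$, where $\Delta_0=1/(L^2\sqrt m)$.
2. Accept a grid point $\tau$ if $\sum_id_i\widehat X(\varepsilon_i)\le T/100$, with $t=e^{-8N}$.
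3. Return the smallest accepted grid point $\widehat\tau\ge\widetilde\tau/(1+\Delta_0)$. If there is none, return $\widetilde\tau$.

**Proposition 9.** *Let $D>L^{1/8}$. Outside the exceptional event of Proposition 5 and an event of probability at most $e^{-N}$,*
$$\widehat\tau\le\sigma^2\le\Big(1+\frac{400A}\eta\cdot\frac{\psi W}n\Big)\widehat\tau .$$

## 5 Conclusion and future works

Using all scales at once improves polynomially on the median and trimmed means over a balanced partition, and Theorem 1 shows where the improvement stops. The result is statistical. The constants are not optimized, and the estimator uses the individual Fourier coefficients, whereas the methods of [3] avoid diagonalizing the Laplacian. It remains open whether the rate can be reached with polynomial filters of moderate degree, and whether it persists for every $\eta<1$.

## 6 Proofs

**Proof of Proposition 2.** Take $\sigma=1$. If $K\le W$, put one arbitrarily large coefficient in each cell. The estimate is then arbitrarily large.

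Otherwise $K>\sqrt n$ and the cells have width $w<n/W$. Compare, with the same noise, $f=0$ and a signal with arbitrarily large coefficients on the first $\lfloor\eta K\rfloor$ cells. Both belong to $\mathcal F(W)$. With probability $1-o(1)$, no order statistic of the $c_k$ decreases from the first signal to the second.

By the Glivenko–Cantelli theorem, the $i$-th smallest value either becomes arbitrarily large, or moves from the quantile $i/K+o(1)$ of $\chi^2(w)/w$ to the quantile $i/((1-\eta)K)+o(1)$, uniformly in $i$. This law has density $O(\sqrt w)$ beyond its first quartile. Hence all order statistics with $i\ge K/3$ increase by at least a constant times $\eta/\sqrt w$. They carry at least half of the weight of the estimator. So one of the two signals gives the stated error with probability at least $1/2-o(1)$. ∎

**Proof of Lemma 3.** All the series are symmetric and of the form $H=1+\sum_{k,l\ge1}h_{kl}t^kt'^l$ with $h_{kl}\ge0$. Put
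$$\beta_1(H)=\sum_{l\ge2}h_{1l},\qquad\beta_2(H)=\sum_{k,l\ge2}h_{kl},\qquad M=7\rho^4e^{3\rho^2}.$$
Nodes without active leaves have $H_v=\overline H_v=1$. For the others, let $Q_v$ be the largest number of marks on a path from an active leaf to $v$, excluding $v$. We prove by induction that, for $t\in[0,1]$,
$$\beta_1(H_v)\le2\alpha M,\quad\beta_2(H_v)\le M,\quad\log H_v(t,t)\le(\rho^2+5Q_v\alpha^2M)t^2+5\alpha Mt^3.\tag{6}$$
At an active leaf, $\beta_1=0$ and $\log H_v(t,t)\le\rho^2t^2$. Taylor's formula in the variable $tt'$ gives $\beta_2\le\frac32\rho^4e^{\rho^2}\le M$.

Suppose that (6) holds at a marked node $u$. For $k,l\ge2$, the coefficients of $\overline H_u$ are
$$\bar h_{11}=h_{11}+2\alpha\beta_1+\alpha^2\beta_2,\quad\bar h_{1l}=(1+\alpha)\Big(h_{1l}+\alpha\sum_{j\ge2}h_{jl}\Big),\quad\bar h_{kl}=(1+\alpha)^2h_{kl}.$$
Therefore $\beta_1(\overline H_u)\le3.3\alpha M$, $\beta_2(\overline H_u)\le1.21M$, and
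$$\overline H_u(t,t)-H_u(t,t)\le5\alpha^2Mt^2+5\alpha Mt^3 .$$
Since $H_u\ge1$, the logarithm increases by no more than this. Whether or not $u$ is marked, we obtain
$$\log\overline H_u(t,t)\le\big(\rho^2+5(Q_u+\mathbf 1\{u\text{ marked}\})\alpha^2M\big)t^2+10\alpha Mt^3\le3\rho^2t^2.\tag{7}$$
The last inequality uses the hypothesis, and is the assertion of the lemma at $u$.

Now pass to a parent $v$. Summing the first bound in (7) at $t/2$ over the four children gives the third part of (6). Next, expand $H_v=\prod_u(1+g_u)$ with $g_u=\overline H_u(t/2,t'/2)-1$. Products of two or more $g_u$ are divisible by $t^2t'^2$. Hence $\beta_1(H_v)\le\frac48\cdot3.3\alpha M\le2\alpha M$. By (7), the sum of these products at $t=t'=1$ is at most
$$e^{3\rho^2}-1-4(e^{3\rho^2/4}-1)\le\tfrac92\rho^4e^{3\rho^2}=\tfrac9{14}M.$$
Thus $\beta_2(H_v)\le\frac4{16}\cdot1.21M+\frac9{14}M\le M$. ∎

**Proof of Proposition 4.** The letters $m$ and $N$ have local meanings in this proof.

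*Parameters.* Let
$$q=\Big\lfloor\frac L{10\log4}\Big\rfloor,\qquad N=\lceil D+\log L\rceil,\qquad\alpha_1=\frac{6N^2}q,\qquad\bar\alpha=e\alpha_1 .$$
For small $c_1$ we have $\bar\alpha\le1/10$. Define $\rho$ by $70q\bar\alpha^2\rho^2e^{3\rho^2}=1$. Since $q\bar\alpha\ge1$, Lemma 3 applies with $\bar\alpha$ and $Q=q$. Also $\rho^2\le\log L$, and
$$\rho^2\asymp\log(1+q/N^4)\asymp\log(1+L/D^4).$$
Indeed $N\asymp D$ when $D\ge\log L$, and otherwise both logarithms have order $\log L$. Take $m_0=\lceil2\rho^2\rceil$. The tree of Section 3.2 then has width $m=m_04^{q-1}\le n^{1/9}$. Note that $W\le n^{1/2+o(1)}$.

*Likelihood ratios.* Let $F_v(t)$ and $\overline F_v(t)$ be the densities of the data under $\Pi_v(t)$ and $\overline\Pi_v(t)$ with $\sigma=1$. Densities and $L^2$ norms are taken with respect to the standard Gaussian law. We have $F_v(t)=\prod_{u\prec v}\overline F_u(t/2)$ and
$$\overline F_v(t)=(1-\alpha)F_v(t)+\alpha\big(1+t(F_v(1)-1)\big).$$
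Let $\Gamma_\alpha$ be the derivative of $\overline F_{\rm root}$ at $t=0$. Unrolling the recursion gives
$$\Gamma_\alpha=(1-\alpha)^q\frac\rho{\sqrt m}\,V+\sum_v\pi_v(\alpha)\big(F_v(1)-1\big),\tag{8}$$
where $V=\frac12\sum_{\ell\le m}(y_\ell^2-1)$ and $\pi_v(\alpha)=\alpha(1-\alpha)^d2^{-d}$ for a node at depth $d$. For $\alpha\in[0,1]$,
$$\sum_v\pi_v(\alpha)\sqrt{|v|}\le\sqrt m.\tag{9}$$

The recursion also makes sense for complex $\alpha$. It defines $L^2$-valued power series in $t$, absolutely convergent at $t=1$, with constant term $1$ and centered higher coefficients. By (1), the Gram matrix of the coefficients at a leaf is the coefficient array of $H_v$. The passage from $F_v$ to $\overline F_v$ fixes $1$ and $t$, and sends $t^k$ to $(1-\alpha)t^k+\alpha t$ for $k\ge2$. Inner products factor over children.

Hence, for $|\alpha|\le\bar\alpha$, the Gram matrices are bounded entrywise in modulus by the arrays of Lemma 3 with parameter $\bar\alpha$, all nodes marked and all leaves active. Letting $t\to0$ in that lemma gives $\|\Gamma_\alpha\|^2\le3\rho^2$. Now $\Gamma_\alpha$ is a polynomial in $\alpha$. By Cauchy's inequality, its $k$-th coefficient has norm at most $\sqrt3\rho\,\bar\alpha^{-k}$.

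*Moment matching.* No polynomial $P$ of degree at most $N$ is within $1/8$ of $(1-\alpha)^q$ on $[0,\alpha_1]$. Otherwise $P(0)-P(1/q)\ge1-e^{-1}-\frac14>\frac38$, whereas Markov's inequality for polynomials gives $|P'|\le\frac98\cdot2N^2/\alpha_1=\frac38q$.

By the Hahn–Banach and Riesz theorems, there are therefore probability measures $\nu_0,\nu_1$ on $[0,\alpha_1]$ with the same moments up to order $N$ and with $\int(1-\alpha)^q\,d(\nu_1-\nu_0)\ge1/4$. The coefficient bound yields
$$\Big\|\int\Gamma_\alpha\,d(\nu_1-\nu_0)\Big\|\le2\sqrt3\rho\sum_{k>N}e^{-k}\le3\rho e^{-N}.\tag{10}$$

*The two hypotheses.* Put $\omega=W\sqrt m/(100n)$. Under hypothesis $i\in\{0,1\}$ the noise variance is $1+\delta_i$, where
$$\delta_i=\frac{\omega\rho}{\sqrt m}\int(1-\alpha)^q\,d\nu_i\le n^{-1/2+o(1)},\qquad\delta_1-\delta_0\ge\frac{\rho W}{400n}.$$
The signal is drawn independently on $\lfloor n/m\rfloor$ consecutive blocks of width $m$. In each block, draw $\alpha\sim\nu_i$ and select at most one node, choosing $v$ with probability $\omega\pi_v(\alpha)$. On the selected node, draw $\theta$ from $\Pi_v(1)$. All other coefficients vanish.

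By (9), a block contains a selected node with probability $p_i\le Wm/n=o(1)$. The sum of $\sqrt{|v|}$ over all selected nodes has mean at most $W/100$. With probability at least $0.99$ this sum is at most $W$, and the total width is then at most $W\sqrt m\le\eta n$. On this event $f\in\mathcal F(W)$.

*Indistinguishability.* Modify each hypothesis by giving the noise variance $1$ on the blocks with a selected node and on the leftover indices. Condition on all discrete choices and on the values of $\alpha$. The coordinates are then independent centered Gaussians of variance at least $1$. By convexity, the Kullback–Leibler divergence caused by the modification is at most $(W+1)m\delta_i^2=o(1)$.

Under the modified hypotheses the blocks are independent. Write $E_i=\prod_{\ell\le m}\Lambda_{\delta_i}(y_\ell)$. By (8), the density of a block is
$$G_i=(1-p_i)E_i+\omega\int\sum_v\pi_vF_v(1)\,d\nu_i=1+\omega\int\Gamma_\alpha\,d\nu_i+R_i,$$
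where $R_i=(E_i-1-\delta_iV)-p_i(E_i-1)$. From (1),
$$\|R_i\|=O(m\delta_i^2+p_i\sqrt m\,\delta_i)\le m^{3/2}n^{-1+o(1)}.$$
Moreover $G_0\ge(1-p_0)(1+\delta_0)^{-m/2}\ge1/2$ everywhere. By (10), the sum of the $\chi^2$ divergences over the blocks is at most
$$\frac{2n}m\|G_1-G_0\|^2=O\Big(\frac{W^2}n\rho^2e^{-2N}\Big)+m^2n^{-1+o(1)}=o(1).$$
The two original laws of the data are thus at total variation distance $o(1)$.

The events $\{|\widehat\sigma^2/(1+\delta_i)-1|<\rho W/(1600n)\}$, $i=0,1$, are disjoint. So one of them fails with probability at least $1/2-o(1)$ under its own hypothesis. Subtracting the probability that $f\notin\mathcal F(W)$ completes the proof. ∎

We return to the notation of Section 4 and prepare the upper bound. Merge overlapping or adjacent bands in a cover of the support, which increases neither $\sum\sqrt{w_i}$ nor $\sum w_i$. Let $I$ be the union of the bands within the first $Bm$ indices. Let $\mathcal C$ be the family of maximal nodes contained in $I$, and put $W(v)=\sum_{u\in\mathcal C,\,u\subseteq v}\sqrt{|u|}$.

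A band contains at most six members of $\mathcal C$ at each level below $J$, and $|I|\le\min(\eta n,W^2)$. With the definition of $m$, this gives
$$\sum_{v\in\mathcal C}\sqrt{|v|}\le\overline W\le\frac{14W}{\sqrt\eta},\qquad\overline W\sqrt m\le13\eta n,\qquad\sum_v\sqrt{|v|}\,W(v)\le26\eta n.\tag{11}$$
The last sum runs over all nodes and is bounded level by level. Also $Bm\ge(1-\eta^2)n$.

**Lemma 10.** *Let the signs $e_\ell$ be independent with means $p_\ell\ge0$, and let $p\ge0$.*

1. *Each tail of $(S_v-\mathbb ES_v)/\sqrt{|v|}$ and of $(U-\mathbb EU)/\sqrt n$ beyond $a>0$ has probability at most $e^{-a^2/2}$. A leaf whose strict ancestors satisfy $\mathbb ES_v\le T_0\sqrt{|v|}/2$ is clear with probability at least $0.99$.*
2. *If $p_\ell\le p$ outside $I$, then $0\le\mathbb ES_v\le p|v|+2T_0W(v)$ for all $v\not\subseteq I$, and $\mathbb EU\le pn+2T_0\overline W$.*
3. *If $p_\ell\ge p$ for all $\ell$ and $p\sqrt m\le T_0/2$, then $\mathbb EU\ge pn/2$.*

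*Proof.* The sums are nondecreasing in each sign, and changing one sign changes them by at most $2$. The tail bounds are McDiarmid's inequality. The claim on clear leaves follows by a union bound, since $e^{-(T_0/2-1)^2/2}=1/(100(J+1))$.

Couple $e$ coordinatewise with fair signs $e^0\le e$. The Efron–Stein inequality gives $\mathbb E|S_v(e^0)|\le\sqrt{|v|}$. Hence $0\le b_v\le\sqrt{|v|}$ and $U_v\le2T_0\sqrt{|v|}$. Also
$$0\le U_v(e)-U_v(e^0)\le S_v(e)-S_v(e^0),$$
so $0\le\mathbb EU_v\le\mathbb ES_v$. Part 2 follows by induction, starting from the members of $\mathcal C$ and the leaves outside $I$.

For part 3, consider signs with a common mean $p'\le p$. The same induction gives $\mathbb ES_v\le p'|v|\le T_0\sqrt{|v|}/2$. Changing the sign of a clear leaf changes $U$ by exactly $2$. Therefore
$$\frac{d}{dp'}\mathbb EU=\frac12\sum_\ell\mathbb E\big[U|_{e_\ell=1}-U|_{e_\ell=-1}\big]\ge0.99\,Bm\ge\frac n2 .$$
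Integrate from $0$ to $p$ and use monotonicity. ∎

**Proof of Proposition 5.** The order of $\Delta_1$ follows from (11). For large $n$ we have $\zeta\sqrt{m/n}\le\eta T_0$, because $\sqrt{m/n}\le\eta$ and either $m\le\sqrt n$ or $T_0\ge\zeta$. Using (11) and $T_0\le9\sqrt m$, we get
$$\Delta_1\sqrt m\le800\eta T_0\le T_0/4,\qquad\Delta_1\le7200\eta\le1/2.\tag{12}$$

Let $p(\Delta)=2\,\mathbb P(\sqrt{1+\Delta}\,|z|>\kappa)-1$. Bounding the Gaussian density on $[0,\kappa]$ gives $\Delta/5\le p(\Delta)\le\Delta$ for $\Delta\in[0,1]$. At $\tau=\sigma^2/(1+\Delta)$, the signs have mean $p(\Delta)$ outside $I$ and mean at least $p(\Delta)$ on $I$. Lemma 10 gives
$$\mathbb EU(\sigma^2)\le2T_0\overline W,\qquad\mathbb EU\big(\sigma^2/(1+\Delta_1)\big)\ge\Delta_1n/10=2h .$$
By part 1 of that lemma, $U(\sigma^2)\le h<U(\sigma^2/(1+\Delta_1))$ with the stated probability. Since $U(\tau)$ is nonincreasing, the result follows. ∎

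**Proof of Lemma 6.** Take $\varepsilon=1/T$.

*First assertion.* We claim that $\mathbb Ex_v\le3T$ for every node $v$. If $v$ is marked, $x_v\le T$, which settles the case $L\le D^4$. In the other case $T\ge1$, and it suffices to prove
$$\sum_{\ell\in v}\mathbb E\big[\mu_\ell\mathbf 1\{\ell\text{ active},\ v\text{ unmarked}\}\big]\le2T\sqrt{|v|}.\tag{13}$$

Condition on $\vartheta$, and let $\varphi$ be the standard Gaussian density. Since $\kappa^2<1/2$,
$$q_\ell:=\mathbb P(e_\ell=-1)=e^{-\vartheta_\ell^2/2}\int_{-\kappa}^\kappa\cosh(\vartheta_\ell z)\varphi(z)\,dz\le\tfrac12e^{-\mu_\ell}.$$
Thus $\mu_\ell q_\ell\le\frac12-q_\ell=\mathbb P(e^0_\ell<e_\ell)$, where $e^0\le e$ are coupled fair signs.

Let $\mathcal A_\ell$ be the event that, after setting $e_\ell=-1$, the leaf $\ell$ is clear and $S_v\le T\sqrt{|v|}$. It is independent of $(e^0_\ell,e_\ell)$. The left side of (13) is therefore at most $\mathbb E|\mathcal R|$, where
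$$\mathcal R=\{\ell\in v:\ e^0_\ell<e_\ell\text{ and }\mathcal A_\ell\text{ holds}\}.$$
Suppose that $\mathcal R$ is nonempty. Then $S_v(e)\le T\sqrt{|v|}+2$, and every ancestor $u$ of a leaf in $\mathcal R$ has $S_u(e)\le T_0\sqrt{|u|}$. Setting all signs in $\mathcal R$ to $-1$ thus lowers $S_v$ by exactly $2|\mathcal R|$. The new signs still dominate $e^0$. Hence $2|\mathcal R|\le T\sqrt{|v|}+2+|S_v(e^0)|$, and taking expectations proves (13).

By (4), $\sqrt{|v|}\,x_v\le\sum_{u\prec v}\sqrt{|u|}\,x_u$. Outside $I$ we have $\mathbb E\mu_\ell=\Delta/8$. The claim and (11) give
$$\mathbb EX(1/T)\le\frac{n\Delta/8+3T\overline W}{B\sqrt m}\le\frac{\Delta\sqrt m}4+78\eta T\le\frac T{200}.$$

*Second assertion.* We no longer condition on $\vartheta$. The signs are independent with nonnegative means. Outside $I$ their mean is $p=p(\Delta/2)\le\Delta_1$, so $p\sqrt m\le T_0/4$ by (12). Let $\mathcal G$ be the set of active leaves $\ell\notin I$ with $|z'_\ell|\ge0.1$. We show that $\mathbb E|\mathcal G|\ge n/3$.

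By (11), the nodes with $W(v)>\sqrt{|v|}/8$ cover at most $208\eta n$ leaves. By Lemma 10, every other leaf outside $I$ is clear with probability at least $0.99$.

If $L\le D^4$, each leaf lies in $J+1\le Q$ marked nodes. If $L>D^4$, Lemma 10 gives, for $v\not\subseteq I$,
$$\mathbb P\big(S_v>T\sqrt{|v|}\big)\le e^{-T^2/8}+\frac{2\,\mathbb ES_v}{T\sqrt{|v|}} .$$
Multiply by $|v|$ and sum, using Lemma 10(2) and (11). The expected number of marks, summed over the paths from leaves outside $I$, is at most
$$n\big(1+Le^{-T^2/8}+2T_0\big)\le nQ/100 .$$
Here we used $Le^{-T^2/8}\le2^{1-A^2/8}D^4$ and $T_0=o(D)$. So on average at most $n/100$ of these leaves lie in more than $Q$ marked nodes.

Finally, outside $I$ we have $\mathbb P(e_\ell=-1)=\frac12-O(\eta)$ and $\mathbb P(|z'_\ell|<0.1)\le0.08$. Altogether $\mathbb E|\mathcal G|\ge(0.4-O(\eta))n\ge n/3$.

On $\mathcal G$ we have $\mu_\ell\ge\Delta/800\ge a:=T/(4\sqrt m)$. Recursion (4) is monotone, so we may lower the inputs to $a\mathbf 1_{\mathcal G}$. At level $j$ we then have $s_v\le a2^j$ and $x_v\ge(1-a2^j/T)s_v$. Since $\sum_{j\le J}a2^j/T\le1/2$,
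$$X(1/T)\ge\frac{a|\mathcal G|}{2B\sqrt m}\ge\frac{T|\mathcal G|}{8n}.$$
Taking expectations completes the proof. ∎

**Proof of Lemma 7.** All expectations over the data are conditional on $(\vartheta,y^+)$.

*Bias.* Put $\delta=e^{-1/(12\varepsilon)}$ and $\phi(s)=s/(1+\varepsilon s)$. For $z\ge0$ and $\lambda>0$ we have $(z-1)_+\le(e^{\lambda z}-1)/(\lambda e^\lambda)$. Take $\lambda=1/(4\varepsilon)$. By (5) and convexity in $t$, for $t\le1/2$,
$$\mathbb E(Z_t-1)_+\le4\varepsilon e^{-1/(4\varepsilon)}\big(e^{t/(3\varepsilon)}-1\big)\le8\varepsilon\delta t\le\delta t .$$
For $s\ge0$ we have $t\phi(s)\le s/2$ and $se^{-s/2}\le\phi(s)$. It follows that
$$e^{-t\phi(s)}\le\mathbb Ee^{-s(Z_t\wedge1)}\le e^{-t\phi(s)}+\delta tse^{-s}\le e^{-t(1-\delta)\phi(s)} .$$
By (1), $\mathbb E\Phi_\ell(t)=e^{-ts_\ell}$. The children of a node are independent, and $\phi(cs)\ge c\phi(s)$ for $c\in[0,1]$. Induction therefore gives, at each root,
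$$e^{-tx_v}\le\mathbb E\overline\Phi_v(t)\le e^{-t(1-\delta)^Qx_v}.$$
Thus $(1-\overline\Phi_v(t))/t$ has absolute bias at most $Q\delta x_v+tx_v^2/2$. Roots are marked, so $x_v\le1/\varepsilon$, and the bias bound follows.

*Variance.* The statistic $\overline\Phi_v(t)$ is nonnegative and nonincreasing in each $|y^-_\ell|$. Its second moment is therefore at most its value when $y^-$ is standard Gaussian, with the marks and active leaves held fixed. Write $\mathbb E_0$ for that law.

For $k\ge2$, $t\le1/2$ and $z\ge0$,
$$(z\wedge1)^k\le t^k+kt^{k-1}(z-t)+4(z-t)^2 .$$
For $z\le1$, this holds because the exact factor in front of $(z-t)^2$ is $\sum_{i=0}^{k-2}(i+1)t^iz^{k-2-i}\le4$. For $z>1$, the right side is increasing in $z$. Hence
$$\mathbb E(Z_t\wedge1)\le t,\qquad\mathbb E(Z_t\wedge1)^k\le t^k+8\varepsilon t .$$
Consider the series of Section 3.1 with $\alpha=8\varepsilon$, $\rho=1/2$ and $m_0=1$. Their coefficients are nonnegative. So (1) and induction give $\mathbb E_0\Phi_v(t)\Phi_v(t')\le H_v(t,t')$ on $[0,1]^2$, and $\mathbb E_0\overline\Phi_v(t)\overline\Phi_v(t')\le\overline H_v(t,t')$ on $[0,1/2]^2$.

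The hypotheses of Lemma 3 hold because $\varepsilon\sqrt Q\le1/300$. Thus $\mathbb E\overline\Phi_v(t)^2\le e^{3/16}\le2$. The roots are independent, which gives the variance bound. ∎

**Proof of Lemma 8.** Consider the functions $s(\varepsilon)=\langle a,(\mathrm{Id}+\varepsilon P)^{-1}a\rangle$, where $a$ is a vector and $P$ is a positive semidefinite matrix. This class is closed under nonnegative linear combinations. By the Sherman–Morrison formula, it is also closed under $s\mapsto s/(1+\varepsilon s)$, which replaces $P$ by $P+aa^{\mathsf T}$. Hence $X$ is a nonnegative combination of functions $1/(1+\varepsilon\lambda)$ with $\lambda\ge0$. It suffices to treat one such function.

Put $w=\varepsilon_0\lambda/(1+\varepsilon_0\lambda)\in[0,1)$, so that $1+\varepsilon_0(1-b)\lambda=(1+\varepsilon_0\lambda)(1-bw)$ for every $b$. Let $b_i=i/(4N)$ and $w_*=-1/(N^2-1)$. With $\mathsf C_N$ the Chebyshev polynomial of degree $N$, set
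$$R(w)=\mathsf C_N(1-2w)\,\frac{(1-w)^N}{\prod_{i=1}^{2N}(1-b_iw)} .$$
On $[0,1]$ we have $|R|\le1$, because $b_i\le1/2$ and $(1-w/2)^2\ge1-w$. The mean of the $b_i$ is at most $3/8$, so
$$\prod_i(1+b_i|w_*|)\le(1+3|w_*|/8)^{2N}\le(1+|w_*|)^N.$$
Consequently $R(w_*)\ge\mathsf C_N(1+2|w_*|)\ge1+2N^2|w_*|\ge2$.

The rational function on the left below vanishes at infinity and has only simple poles, at the points $1/b_i$. We define the $d_i$ by its partial fraction expansion:
$$\frac{1-R(w)/R(w_*)}{1+(N^2-1)w}=\sum_{i=1}^{2N}\frac{d_i}{1-b_iw}.$$
The numerator lies in $[1/2,3/2]$ on $[0,1]$, which proves the two inequalities.

Finally, $|\mathsf C_N(x)|\le(2|x|)^N$ for $|x|\ge1$. Computing residues gives
$$|d_i|\le\frac{4^Nb_i^{-2N}}{\prod_{k\ne i}|1-k/i|}=\frac{4^N(4N)^{2N}}{i!\,(2N-i)!}.$$
Therefore $\sum_i|d_i|\le16^N(4N)^{2N}/(2N)!\le(64e^2)^N\le e^{7N}$. ∎

**Proof of Proposition 9.** Since $D>L^{1/8}$, we have $W\ge\sqrt n$. Thus $\eta n/(2W)<\sqrt m\le\eta n/W$ and $B\ge e^D\ge e^{32N}$. The quantities $L,T_0,T,1/T$ and $1/\varepsilon_0$ are all at most $D^{O(1)}$.

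Fix a grid point with $0\le\Delta\le2\Delta_1$. By (3) and Lemmas 7 and 8, the root mean square of $\sum_id_i(\widehat X(\varepsilon_i)-X(\varepsilon_i))$ is at most
$$e^{7N}\Big(\frac{2Qe^{-8N}}{\varepsilon_0}+\frac{4e^{-8N}}{\varepsilon_0^2}+\frac{2e^{8N}}{\sqrt B}\Big)\le D^{O(1)}e^{-N}.$$
Also, $X(1/T)$ is an average of $B$ independent variables in $[0,T]$, so its variance is at most $T^2/B$. Note that $\frac32\cdot\frac1{200}<\frac1{100}<\frac12\cdot\frac1{24}$. By Lemmas 6 and 8 and Chebyshev's inequality, the following holds except with probability $D^{O(1)}e^{-2N}$: the point is accepted if $\Delta\sqrt m\le T/100$, and rejected if $\Delta\sqrt m\ge200T$.

By (12), there are $O(T_0L^2)$ grid points with $0\le\Delta\le2\Delta_1$. So these conclusions hold for all of them with probability at least $1-e^{-N}$.

Work on this event and that of Proposition 5. For large $n$ we have $\Delta_0\le\Delta_1/2$ and $\Delta_0\sqrt m\le T/100$. The largest grid point not exceeding $\sigma^2$ is at least $\widetilde\tau/(1+\Delta_0)$ and is accepted. Hence $\widehat\tau\le\sigma^2$. Every grid point between $\widetilde\tau/(1+\Delta_0)$ and $\sigma^2$ has $\Delta\le2\Delta_1$. Since $\widehat\tau$ is accepted,
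$$\sigma^2/\widehat\tau-1<200T/\sqrt m\le400A\psi W/(\eta n).\qquad∎$$

**Proof of Theorem 1.** *Part 1.* We use Proposition 7(ii) of [2], in the arXiv numbering, with the loss $\mathbf 1\{u\ge1\}$. It gives absolute constants $c,c'>0$ such that, for $1\le s\le n$ and every estimator,
$$\sup_{\sigma>0,\ \|\theta\|_0\le s}\mathbb P\left(|\widehat\sigma^2/\sigma^2-1|\ge c\max\Big\{\frac1{\sqrt n},\frac s{n(1+\log_+(s^2/n))}\Big\}\right)\ge c'.$$
The class $\mathcal F(W)$ contains all signals with at most $\lfloor W\rfloor$ nonzero Fourier coefficients. This gives a lower bound of order $n^{-1/2}+W/(nD)$. If $D>c_1\sqrt L$, then $\sqrt{\log(1+L/D^4)}\le1/(c_1D)$, and nothing more is needed. Otherwise Proposition 4 supplies the remaining term of $r(W)$.

*Part 2.* Let $W_{\min}=\sqrt{n/\log L}$, and consider the values $W_k=2^{-k}\eta n\ge W_{\min}$ with $k\ge0$. For each, use the pilot estimator if $D\le L^{1/8}$, where $\psi\asymp\sqrt{\log L}$, and Algorithm 1 otherwise. Call the result $\tau_k$.

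By Propositions 5 and 9, the interval $\mathcal I_k=[\tau_k,(1+Cr(W_k))\tau_k]$ contains $\sigma^2$ for every $k$ with $f\in\mathcal F(W_k)$, except with probability at most
$$2e^{-\zeta^2/2}\sum_k\exp\Big(-\frac{T_0(W_k)^2W_k^2}{2n}\Big)+O(L)\,e^{-L^{1/8}/64}.$$
The sum is bounded by an absolute constant, since $T_0\ge1$ always and $T_0^2\ge\log L$ when $W_k\le\sqrt n$. Choose $\zeta$, and then $n_0$, so that the total is at most $\gamma$.

Let $\widehat k$ be the largest $k$ for which $\mathcal I_0\cap\dots\cap\mathcal I_k$ is nonempty. Let $\widehat\sigma^2$ be the left endpoint of this intersection. This estimator does not depend on $W$.

Given $W$, let $W_k$ be the smallest of the values above that is at least $W$. Outside the exceptional event, $\widehat k\ge k$, and $\mathcal I_k$ contains both $\widehat\sigma^2$ and $\sigma^2$. The relative error is then at most $Cr(W_k)$. If $W\ge W_{\min}$, then $W_k\le2W$, so $r(W_k)\le2r(W)$ because $\psi$ decreases in $W$. If $W<W_{\min}$, then $W_k\le2W_{\min}$, so $r(W_k)=O(n^{-1/2})$. ∎

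## References

[1] A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. *Ann. Statist.* 49, 2021. arXiv:1809.08330.

[2] L. Comminges, O. Collier, M. Ndaoud and A. B. Tsybakov. Adaptive robust estimation in sparse vector model. *Ann. Statist.* 49, 2021. arXiv:1802.04230.

[3] B. de Loynes, F. Navarro and B. Olivier. Localized Fourier analysis for graph signal processing. arXiv:1906.04529, 2019.

[4] B. Derrida, V. Hakim and J. Vannimenus. Effect of disorder on two-dimensional wetting. *J. Stat. Phys.* 66, 1992.

[5] S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

[6] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

[7] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

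[8] R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.* 20, 1992.

[9] A. Nemirovski. Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. 1738. Springer, 2000.

[10] P. J. Rousseeuw and G. W. Bassett. The remedian: a robust averaging method for large data sets. *J. Amer. Statist. Assoc.* 85, 1990.
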